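\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diam}{diam}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\tg}{\tilde g}
\newcommand{\tc}{\tilde c}
\newcommand{\tnu}{\tilde\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{\bf\Large Tests for zero-inflation under unspecified overdispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that structural zeros can be separated from overdispersion without a parametric model. We construct a confidence set and tests for their proportion that are valid, at every sample size, whenever the remaining counts are infinitely divisible. If the unknown cluster sizes have factorially decreasing tails, the set shrinks at the almost parametric rate $n^{-1/2+o(1)}$. The term $o(1)$ cannot be removed, and without the tail condition there may be no polynomial rate. We also determine the minimax rates over classes of cluster laws. They pass from polynomial to subpolynomial at an explicit threshold, and a single estimator attains all of them.
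\end{abstract}

\section{Introduction}

Count data often contain many more zeros than a Poisson distribution would produce. One explanation is that a proportion $p$ of the population cannot experience the event at all and contributes \emph{structural zeros}. Another is that everybody is at risk but the counts are overdispersed. The two explanations lead to different scientific conclusions, and the choice between them has been debated in ecology (Warton (2005)) and in genomics (Svensson (2020)).

To describe the situation, suppose that we observe independent copies of a variable $Y$ with
\begin{equation}\label{model}
q_k:=\Pr(Y=k)=\begin{cases}p+(1-p)\Pr(X=0), & \text{if } k=0,\\ (1-p)\Pr(X=k), & \text{if } k=1,2,\dots,\end{cases}
\end{equation}
where $0\le p<1$ and $X$ is the count of an individual at risk. When $X$ is Poisson, this is the zero-inflated Poisson (ZIP) model. For it, van den Broek (1995) gave a score test of $p=0$. Ba\'illo, Berrendero and C\'arcamo (2008) used the convex order and expected sample extremes to test $\mathrm H_0:p\le p_0$ for any $p_0$, and extended the method to binomial and negative binomial $X$. All these tests need the parametric family of $X$. If the family is wrong, overdispersion may be reported as structural zeros. Goodness-of-fit tests (Thas and Rayner (2005), Ba\'illo \emph{et al.} (2008)) can reveal the error, but they then say nothing about $p$.

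The most common nonparametric assumption does not help. If $X$ is an arbitrary mixed Poisson variable, a structural zero can be imitated by a tiny intensity, so no test of $\mathrm H_0$ has power above its level. This is the one-sided inference phenomenon of Donoho (1988), studied for Poisson mixtures by Mao and Lindsay (2007). Accordingly, the nonparametric bounds of Chao (1984), Mao and Lindsay (2007) and Puig and Kokonendji (2018) limit $p$ only from above. The last of these also cover compound Poisson laws. Such bounds can never show that structural zeros exist.

In this work we assume only that $X$ is \emph{infinitely divisible}. Equivalently, events arrive in clusters, the number of clusters is Poisson, and the law of their sizes is arbitrary. Most standard models for overdispersion are of this kind. For $p=0$, estimation of the cluster law is the decompounding problem (Buchmann and Gr\"ubel (2003)). Here that law is a nuisance parameter. We prove that two-sided inference on $p$ is possible, with almost parametric accuracy when the clusters have light tails, and we find the optimal rates.

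The key idea is that $p$ is a value which the generating function of $Y$ never takes in the complex plane. By Picard's theorem, a nonconstant entire function has at most one such value. This observation belongs to the circle of results of Rossberg (1974) and Ibragimov (1977), who showed that certain infinitely divisible laws are determined by their restriction to a half-line. Ostrovskii (1979) derived results of that type from a Schottky--Landau theorem. These are uniqueness statements about an entire tail, most of which a sample never shows. Our main step is quantitative. We prove that a wrong value of $p$ forces a negative rate for some cluster size, and that this size is small enough to be seen in the data. We know of no earlier rates, or two-sided confidence sets, for $p$ in this setting.

Section \ref{sec:id} describes the model and the identification of $p$. The tests, their accuracy and the limits that apply to any procedure are given in Section \ref{sec:tests}. Section \ref{sec:minimax} contains the minimax rates. In Section \ref{sec:lamb} we return to the fetal lamb data analyzed by Ba\'illo \emph{et al.} (2008). All proofs are in the appendix.

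\section{Infinite divisibility and overdispersion}\label{sec:id}

A count variable is infinitely divisible, with count variables as factors, if and only if it is distributed as $X=\sum_{k\ge1}kN_k$, where the $N_k$ are independent Poisson variables with summable means $\nu_k\ge0$ (Feller (1968), Section XII.2). We call $\nu_k$ the rate of clusters of size $k$. Examples are the Poisson, Hermite, Neyman type A, Thomas, P\'olya--Aeppli and negative binomial (NB) laws. Unless $X$ is Poisson, $\Pr(X=0)=e^{-\sum\nu_k}$ exceeds $e^{-\mathrm EX}$. A ZIP fit therefore finds structural zeros even when there are none.

By a \emph{model} we mean a pair $(p,\nu)$ with $0\le p<1$ and $0<\sum\nu_k<\infty$. The corresponding law $Q_{p,\nu}$ in (\ref{model}) has generating function
\begin{equation}\label{pgf}
f(z)=p+c\,e^{g(z)},\qquad g(z):=\sum_{k\ge1}\nu_kz^k,\qquad c:=(1-p)e^{-g(1)}.
\end{equation}
Thus $c$ is the probability of a sampling zero, and $q_0=p+c$. The \emph{identified set} of a law $Q$ is
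\[
I(Q):=\{\tp:\ Q=Q_{\tp,\tnu}\text{ for some model }(\tp,\tnu)\}.
\]
No tail condition is imposed on $\tnu$ in this definition.

\begin{proposition}\label{prop}
Let $Q=Q_{p,\nu}$.
\begin{enumerate}
\item[\rm(a)] If $g$ is entire, then $I(Q)=\{p\}$.
\item[\rm(b)] Let $X$ be NB, with generating function $(1+\theta t-\theta tz)^{-1/t}$. If $t<1/2$, then $|\tp-p|\le c\,(2\cos\pi t)^{-1/t}$ for all $\tp\in I(Q)$.
\item[\rm(c)] If $X$ is NB with $t\ge1$, then $\big[0,\,p+c\,\frac{t-1}{t+1}\big]\subset I(Q)\subset\big[0,\,p+c\,\frac{t}{t+1}\big]$.
\end{enumerate}
\end{proposition}

Part (a) applies whenever $Y$ has all exponential moments. By (c), no single exponential moment is enough. For moderately dispersed NB counts, however, the ambiguity is very small. The bound in (b) is below $0.002$ for $t=0.1$ and below $2\cdot10^{-6}$ for $t=0.05$.

We say that $\nu$ has \emph{factorial tails} if, for some $\gamma>0$ and $M<\infty$,
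\begin{equation}\label{tail}
\nu_k\le \frac{M^k}{(k!)^{\gamma}},\qquad k\ge1.
\end{equation}
Equivalently, $g$ is an entire function of finite order. The Neyman type A and Thomas laws satisfy (\ref{tail}) with $\gamma=1$. The condition places no restriction on the shape of $\nu$.

\section{Tests for structural zeros in infinitely divisible models}\label{sec:tests}

In Subsection \ref{sub:test} we construct the tests and state the main result. In Subsection \ref{sub:limits} we show that it cannot be substantially improved. The level $\alpha\in(0,1/2)$ is fixed throughout.

\subsection{A general test for the proportion of structural zeros}\label{sub:test}

Given a sample $Y_1,\dots,Y_n$, let $\hat q_k$ be the relative frequency of the value $k$. A model $(\tp,\tnu)$, with probabilities $\tq_k$, is called \emph{compatible} if
\begin{equation}\label{band}
\big|\sqrt{\tq_k}-\sqrt{\hat q_k}\big|\le\sqrt{\frac1n\log\frac{2(k+1)(k+2)}{\alpha}},\qquad 0\le k\le\log n.
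\end{equation}
Let $S_n$ be the set of values $\tp$ of all compatible models. This is a neighborhood procedure in the sense of Donoho (1988). We reject $\mathrm H_0:p\le p_0$ when $S_n\cap[0,p_0]=\emptyset$. The hypotheses $p\ge p_0$ and $p=p_0$ are treated in the same way. The accuracy of $S_n$ is measured by
\[
L_n:=\sup\{|\tp-p|:\ \tp\in S_n\},
\]
where a supremum over the empty set is zero.

\begin{theorem}\label{main}
Let the sample come from $Q=Q_{p,\nu}$.
\begin{enumerate}
\item[\rm(a)] For every model and every $n$, $\Pr(p\in S_n)\ge1-\alpha$.
\item[\rm(b)] For every model, $\sup_{\tp\in S_n}\operatorname{dist}(\tp,I(Q))\to0$ in probability.
\item[\rm(c)] If $\nu$ has factorial tails, then $L_n=O_P(n^{-1/2+\eta})$ for every $\eta>0$.
\item[\rm(d)] If only finitely many $\nu_k$ are positive, then $L_n=O_P(n^{-1/2})$.
\end{enumerate}
Parts (c) and (d) hold uniformly for $p$ in compact subsets of $[0,1)$.
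\end{theorem}

The test therefore has level $\alpha$ under every infinitely divisible form of overdispersion. Under (\ref{tail}), its power at $p=p_0+n^{-1/2+\eta}$ tends to one. For ZIP data it has the same rate as the parametric tests. We stress that (\ref{tail}) concerns only the true model. The procedure uses neither $\gamma$ nor $M$, and the compatible models may have arbitrary tails.

The reason for (c) and (d) is as follows. If we multiply the probability $c$ of a sampling zero by $1+\delta$ and keep $q_1,q_2,\dots$ fixed, then $g$ is replaced, up to a constant, by
\[
g+\log(1+\delta e^{-g})\approx g+\delta e^{-g}.
\]
In the Poisson case $g(z)=\theta z$, the new rates for sizes two and three are about $\delta\theta^2/2$ and $-\delta\theta^3/6$. One of them is negative, whatever the sign of $\delta$. In general, we prove that $e^{-g}$ has coefficients of both signs that are much larger than those of $g$ (Lemma \ref{osc}). Sizes of order $\log n/\log\log n$ are enough for the comparison.

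\subsection{Limits for any procedure}\label{sub:limits}

Call a sequence of confidence sets $S_n'$ \emph{honest} if it satisfies Theorem \ref{main}(a). An honest set contains each point of $I(Q)$ with probability at least $1-\alpha$, so the limit in Theorem \ref{main}(b) is the best possible. The next result shows that both the rate and the tail condition in Theorem \ref{main}(c) are sharp.

\begin{theorem}\label{limits}
\begin{enumerate}
\item[\rm(a)] Suppose that $g$ is entire and $\nu_k>0$ for all $k$. For every $p$, every honest $S_n'$ and every $x>0$,
\[
\liminf_{n\to\infty}\Pr\big(\diam S_n'>x\,n^{-1/2}\big)\ge1-2\alpha.
\]
\item[\rm(b)] Let $\gamma_k>0$ tend to zero, however slowly. There is a $\nu$, with $g$ entire and $\nu_k\le(k!)^{-\gamma_k}$, such that for every $p$, every honest $S_n'$ and every $\eta>0$,
\[
\limsup_{n\to\infty}\Pr\big(\diam S_n'>n^{-\eta}\big)\ge1-2\alpha.
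\]
\end{enumerate}
\end{theorem}

Table \ref{tab} summarizes the results so far.

\begin{table}[h]
\centering
\caption{Accuracy for $p$ when only infinite divisibility is assumed.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
\textbf{True cluster rates} & \textbf{Examples} & \textbf{Accuracy}\\ \midrule
Finitely many & Poisson, Hermite & $n^{-1/2}$\\
Factorial tails & Neyman type A, Thomas & $n^{-1/2+o(1)}$\\
$g$ entire & Theorem \ref{limits}(b) & $o(1)$, not always polynomial\\
Arbitrary & NB & limited by $I(Q)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Extensions to classes of models}\label{sec:minimax}

Theorem \ref{main} deals with a fixed cluster law. We now ask for the best accuracy that can be guaranteed over a class. For an integer $d\ge1$ and numbers $\gamma>0$, $M\ge d^\gamma$ and $0<a<1$, let $\cF$ be the set of models satisfying (\ref{tail}) and
\[
p\le1-a,\qquad \nu_1\ge a,\qquad \nu_d\ge a.
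\]
The basic case is $d=1$. A larger $d$ means that clusters of size $d$ are known to be present. The minimax accuracy is
\[
R_n(\cF):=\inf\Big\{x:\ \sup_{\cF}\Pr(|\hat p-p|>x)\le\alpha\ \text{ for some estimator }\hat p\Big\}.
\]

Our estimator selects a compatible model with tails as light as possible. Put $\ell_n:=\log n/\log\log n$ and $K:=3\lfloor\ell_n/12\rfloor$, and define
\[
\tau(\tnu):=\max_{1\le k\le K}\big(e^{-K}\tnu_k\big)^{1/k}.
\]
Let $\hat p_n$ be the value $\tp$ of any compatible model whose $\tau$ is within $1/n$ of the infimum over compatible models. If there is none, let $\hat p_n=0$.

\begin{theorem}\label{minimax}
Let $s:=\gamma d$.
\begin{enumerate}
\item[\rm(a)] If $s>1$, then
\[
R_n(\cF)=n^{-\frac{s-1}{2s-1}+o(1)}.
\]
\item[\rm(b)] If $s\le1$, there are $C_1,C_2>0$ such that, for all large $n$,
\[
\exp(-C_1\ell_n^{\,s})\le R_n(\cF)\le\exp(-C_2\ell_n^{\,s}).
\]
\end{enumerate}
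Both upper bounds are attained by $\hat p_n$, which does not depend on $(d,\gamma,M,a)$. In case (a), the upper bound holds for $L_n$ as well.
\end{theorem}

For $d=1$, the threshold corresponds to cluster sizes with Poisson tails. The exponent in (a) increases to $1/2$ with $d$. Thus large clusters, when they are really present, make the rate faster. The hard cases are small perturbations of a law with bounded clusters.

In case (a), validity over all infinitely divisible laws costs nothing in the exponent. In case (b), we do not know whether the whole set $S_n$ shrinks at the rate of $\hat p_n$. The constants in our proofs are crude, and we have not studied the computation or the small-sample power of the procedures.

\section{An example with real data}\label{sec:lamb}

For the fetal lamb data, Ba\'illo \emph{et al.} (2008) estimated $p=0.58$ under the ZIP model and then rejected that model. They could not reject the NB law with $\theta=0.36$ and $t=1.89$, which has no structural zeros. Let $Q$ be this fitted law. It has $c=0.76$, and Proposition \ref{prop}(c) gives
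\[
[0,\,0.23]\subset I(Q)\subset[0,\,0.50].
\]
Suppose that the counts are independent with law $Q$. By Theorem \ref{main}(b), a large enough sample would exclude the ZIP value $0.58$. However, under infinite divisibility alone, no sample size could distinguish $p=0$ from $p=0.23$. The good NB fit is therefore not evidence that structural zeros are absent. By Proposition \ref{prop}(b), the position would be very different for a small $t$.

\section{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop}}

Let $Q=Q_{\tp,\tnu}$, and define $\tg$ and $\tc$ as in (\ref{pgf}). Since $0\le\tnu_k\le q_k/\tc$, the series $\tg$ converges in the disc of convergence of $f$. In that disc $f-\tp=\tc\,e^{\tg}$ has no zeros. In (a), the nonconstant entire function $f$ omits both $p$ and $\tp$, and Picard's theorem gives $\tp=p$.

In (b), $e^{g(z)}=(1-\rho z)^{-1/t}$ with $\rho=\theta t/(1+\theta t)$, and this function omits $(\tp-p)/c$ in $|z|<1/\rho$. There $1-\rho z$ takes all values $xe^{i\phi}$ with $|\phi|<\pi/2$ and $0<x<2\cos\phi$. With $\phi=0$ and $\phi=\pi t$, we see that $e^g$ takes every real value of modulus greater than $(2\cos\pi t)^{-1/t}$.

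In (c), the ratios $q_{k+1}/q_k=\rho(k+1/t)/(k+1)$ are nondecreasing for $k\ge1$, and $q_1^2/q_2=2c/(1+t)$. If $q_0-\tp\ge q_1^2/q_2$, the sequence $(q_0-\tp,q_1,q_2,\dots)$ is log-convex. Log-convex probability sequences are infinitely divisible (Warde and Katti (1971)), which gives the first inclusion. The second holds because $\tnu_2\ge0$ is equivalent to $q_0-\tp\ge q_1^2/(2q_2)$.\qed

\subsection*{Proof of Theorem \ref{main}}

We first fix some notation. We write $[F]_k$ for the $k$-th coefficient of a power series $F$. For a given integer $K$, put $\|F\|_r:=\sum_{k=0}^K|[F]_k|r^k$. This seminorm is submultiplicative, and $\|e^{\pm g}\|_r\le e^{g(r)}$.

For two models $(p,\nu)$ and $(\tp,\tnu)$, define
\[
\delta:=\frac{\tc}{c}-1,\qquad E(z):=\frac1c\sum_{k\ge1}(\tq_k-q_k)z^k.
\]
By (\ref{pgf}),
\begin{equation}\label{basic}
(1+\delta)e^{\tg}=e^g+\delta+E,\qquad p-\tp=c\,\delta+q_0-\tq_0.
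\end{equation}
The models are \emph{$(K,\eps)$-close} if $|\sqrt{\tq_k}-\sqrt{q_k}|\le\eps$ for $0\le k\le K$. In that case $|\tq_k-q_k|\le\min(2\eps,\,2\eps\sqrt{q_k}+\eps^2)$ for these $k$, and
\begin{equation}\label{pdelta}
|\tp-p|\le|\delta|+2\eps.
\end{equation}
Let $\cG$ be the set of models with $p\le1-a$, $g(1)\ge a$ and (\ref{tail}), for fixed $a,\gamma,M>0$. On $\cG$, $g'(1)$ is bounded and $c$ is bounded away from zero.

\begin{lemma}\label{closed}
\begin{enumerate}
\item[\rm(a)] If the laws of a sequence of models $(p_m,\nu^{(m)})$ converge to $Q=Q_{p,\nu}$, every limit point of $(p_m)$ lies in $I(Q)$.
\item[\rm(b)] For each $\eta>0$ there are $K$ and $\eps>0$ such that $|\delta|\le\eta$ whenever $(p,\nu)\in\cG$ and $(\tp,\tnu)$ is any model $(K,\eps)$-close to it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $p_m\to\tp$. Then $\tp\le q_0<1$, and the infinitely divisible components converge to a probability law. Their generating functions at $1/2$ are at most $e^{-g_m(1)/2}$ and have a positive limit. Hence $g_m(1)$ is bounded and $q_0-\tp>0$. Each $\nu^{(m)}_k$ is a continuous function of the first $k+1$ probabilities of the component. It thus converges to some $\tnu_k\in[0,q_k/(q_0-\tp)]$, and $Q=Q_{\tp,\tnu}$.

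(b) Otherwise there are $(m,1/m)$-close pairs with $|\delta|>\eta$ for all $m$. By (\ref{tail}) and dominated convergence, along a subsequence the first members converge to a model in $\cG$, and the laws of both members converge to its law. Part (a) and Proposition \ref{prop}(a) give $\tp-p\to0$. Then $\delta\to0$ by (\ref{basic}), a contradiction.
\end{proof}

The next lemma is an approximate version of the fact that a logarithmic derivative of polynomials cannot be a nonzero polynomial. Its proof uses the classical device of choosing a circle of large minimum modulus.

\begin{lemma}\label{logder}
Let $A,B,V$ be polynomials with $A(0)B(0)\ne0$ and $\deg A+\deg B\le N$, and let $r>0$. If $W:=AB'-A'B+VAB$ satisfies
\[
\max_{|z|\le3r}|W(z)|\le e^{-4N}|A(0)B(0)|/r,
\]
then $r|V(r)|\le N+2$.
\end{lemma}

\begin{proof}
Replacing $A,B,V$ by $A(rz),B(rz),rV(rz)$, we may assume $r=1$. For every $x>0$ we have $\int_2^3\log|1-\rho/x|\,d\rho\ge-4$. Indeed, the integrand is at least $-\log4$ if $x\ge4$, and the integral is at least $-1-\log2-\log4$ if $x<4$. Sum this inequality over the moduli of the roots of $AB$. It follows that for some $\rho\in[2,3]$ we have $|AB|\ge e^{-4N}|A(0)B(0)|$ on the circle $|z|=\rho$. On this circle,
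\[
V=\frac{A'}{A}-\frac{B'}{B}+\frac{W}{AB},\qquad \Big|\frac W{AB}\Big|\le1.
\]
Insert this in Cauchy's formula for $V(1)$. A root $z_0$ of $A$ or $B$ contributes zero if $|z_0|<\rho$, and a term of modulus $1/|1-z_0|\le1$ if $|z_0|>\rho$. The last summand contributes at most $\rho/(\rho-1)\le2$.
\end{proof}

For entire $g$, define $r_K>0$, $T_K(m)$ and $b_k$ by
\[
r_K\,g'(r_K)=2K,\qquad T_K(m):=\sum_{j>m}j\nu_jr_K^j,\qquad b_k:=[e^{-g}]_k.
\]
Note that $g(r_K)\le2K$.

\begin{lemma}\label{osc}
Let $D\ge2$ and $K\ge3D$ be integers with $T_K(D)\le e^{-9K}$. For each $\sigma\in\{-1,1\}$ there is a $k\in(K-2D,K]$ such that $\sigma b_kr_K^k\ge e^{-9K}$.
\end{lemma}

\begin{proof}
Rescaling $z$, we may assume $r_K=1$. Then $\sum j\nu_j=2K$ and $\sum|b_k|\le e^{2K}$. Suppose that $\sigma b_k<e^{-9K}$ for all $k\in(K-2D,K]$. The function $b=e^{-g}$ satisfies $b'+g'b=0$. For $k\in(K-D,K]$, separating $j\le D$ from $j>D$, we get
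\[
-k\sigma b_k=\sum_{j=1}^kj\nu_j\,\sigma b_{k-j}\le(2K+e^{2K})e^{-9K}.
\]
Here we used $\nu_j\ge0$. Hence $|b_k|\le2e^{-7K}$ for $k\in(K-D,K]$.

Let $B:=\sum_{k\le K-D}b_kz^k$ and $V:=\sum_{j\le D}j\nu_jz^{j-1}$. The polynomial
\[
z(B'+VB)=-z(b-B)'-zV\,(b-B)-z(g'-V)\,b
\]
has degree at most $K$. The sum of the moduli of its coefficients is therefore at most
\[
(K+2K)\,D\cdot2e^{-7K}+e^{-9K}e^{2K}\le(2K^2+1)e^{-7K}\le e^{-6K}.
\]
Thus $|B'+VB|\le3^Ke^{-6K}\le e^{-4K}$ for $|z|\le3$. Lemma \ref{logder} with $A=1$ and $N=K$ gives $V(1)\le K+2$. But $V(1)=2K-T_K(D)\ge2K-1$ and $K\ge6$, a contradiction.
\end{proof}

\begin{lemma}\label{stab}
Under the assumptions of Lemma \ref{osc}, suppose that $r_K\ge1$. Let $(\tp,\tnu)$ be any model $(K,\eps)$-close to $(p,\nu)$, and put $\xi:=\eps\,r_K^{K/2}/\sqrt c$. If $|\delta|\le e^{-14K}$ and $\xi\le e^{-14K}$, then
\[
|\delta|\le e^{14K}\big(\xi+T_K(K-2D)\big).
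\]
\end{lemma}

\begin{proof}
Write $r=r_K$. Since $q_k\le c\,e^{2K}r^{-k}$, for $k\le K$ we have $|[E]_k|r^k\le2e^K\xi+\xi^2$. Hence $\|E\|_r\le3Ke^K\xi\le e^{2K}\xi$. The series $\Psi:=(\delta+E)e^{-g}$ thus satisfies
\[
\|\Psi\|_r\le e^{2K}|\delta|+e^{4K}\xi\le\tfrac12,\qquad \|\log(1+\Psi)-\Psi\|_r\le\|\Psi\|_r^2.
\]
By (\ref{basic}), $1+\Psi=(1+\delta)e^{\tg-g}$, so $\tnu_k=\nu_k+[\log(1+\Psi)]_k$ for $k\ge1$. Lemma \ref{osc} provides $k\in(K-2D,K]$ with $\delta b_kr^k\le-e^{-9K}|\delta|$. For this $k$,
\[
0\le\tnu_kr^k\le T_K(K-2D)-e^{-9K}|\delta|+e^{4K}\xi+2e^{4K}\delta^2+2e^{8K}\xi^2.
\]
The last two terms are at most $e^{-9K}|\delta|/2$ and $\xi$, respectively. Rearranging gives the result.
\end{proof}

We now bring in the sample. The Kullback--Leibler divergence dominates the squared Hellinger distance, so Chernoff's bound gives
\[
\Pr\big(|\sqrt{\hat q_k}-\sqrt{q_k}|>x\big)\le2e^{-nx^2}.
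\]
Fix $\alpha'\in(0,\alpha]$, and let $\Omega_n$ be the event that the true model satisfies (\ref{band}) with $\alpha'$ in place of $\alpha$. A union bound gives $\Pr(\Omega_n)\ge1-\alpha'$. On $\Omega_n$, for each $K\le\log n$, every compatible model is $(K,\eps)$-close to the true one, with
\begin{equation}\label{eps}
\eps=2\sqrt{\frac1n\log\frac{2(K+1)(K+2)}{\alpha'}}=n^{-1/2+o(1)}.
\end{equation}

\begin{lemma}\label{rate}
Let $0<\beta<\gamma$, and let $\cG_0\subset\cG$ be a set on which $r_K=O(K^\beta)$ uniformly. Then, on $\Omega_n$ and uniformly over $\cG_0$,
\[
L_n\le n^{-\lambda+o(1)},\qquad\text{where }\lambda:=\frac{\gamma-\beta}{2\gamma-\beta}.
\]
\end{lemma}

\begin{proof}
Fix an integer $J\ge3$ and consider only $K=JD$. For $j\ge D$ we have $j!\ge(K/(eJ))^j$, so (\ref{tail}) gives $j\nu_jr_K^j\le(CK^{\beta-\gamma})^j$ for a constant $C$. For large $K$ it follows that
\begin{equation}\label{T}
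T_K(m)\le e^{O(K)}K^{-(\gamma-\beta)m},\qquad D\le m\le K.
\end{equation}
We can thus fix a multiple $K_0\ge2J$ of $J$ such that $r_K\ge1$ and $T_K(D)\le e^{-42K}/2$ for all $K\ge K_0$.

Let $K_n\sim\ell_n/(2\gamma-\beta)$ be a multiple of $J$. Then $K_n\le\log n$ for large $n$, $e^{O(K_n)}=n^{o(1)}$, and $K_n^{K_n}=n^{1/(2\gamma-\beta)+o(1)}$. Since $r_K$ increases with $K$, for large $n$ and all $K_0\le K\le K_n$,
\[
\xi\le n^{-1/2+o(1)}K_n^{\beta K_n/2}=n^{-\lambda+o(1)}\le e^{-42K}/2.
\]
Take any compatible model. By Lemma \ref{closed}(b), $|\delta|\le e^{-14K_0}$ for large $n$. If $|\delta|\le e^{-14K}$ for some $K_0\le K\le K_n$, then Lemma \ref{stab} gives $|\delta|\le e^{-28K}\le e^{-14(K+J)}$. By induction, Lemma \ref{stab} applies with $K=K_n$. Together with (\ref{T}), it yields
\[
|\delta|\le n^{-\lambda+o(1)}+n^{-(1-2/J)\lambda+o(1)}.
\]
As $J$ is arbitrary, the claim follows from (\ref{pdelta}).
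\end{proof}

We can now prove the theorem. Part (a) follows by taking $\alpha'=\alpha$. For the other parts it suffices to argue on $\Omega_n$, because $\alpha'$ is arbitrary. Part (b) follows from (\ref{eps}) and Lemma \ref{closed}(a).

In (c) and (d), the models with the given $\nu$ and with $p$ in a compact set lie in some class $\cG$. In (d), fix $D\ge\max(2,\deg g)$ so large that $r_K\ge1$ for $K=3D$. Then $T_K(D)=0$ and $\eps=O(n^{-1/2})$. Lemmas \ref{closed}(b) and \ref{stab} give $|\delta|=O(n^{-1/2})$, and (\ref{pdelta}) applies. In (c), we may now assume that $\nu_j>0$ for arbitrarily large $j$. For each such $j$,
\begin{equation}\label{rK}
r_K\le(2K/\nu_j)^{1/j}.
\end{equation}
So Lemma \ref{rate} applies for every small $\beta>0$, and $\lambda\to1/2$ as $\beta\to0$.\qed

\subsection*{Proof of Theorem \ref{limits}}

We use Le Cam's two-point method. Let $d_{TV}$ be the total variation distance between $Q$ and $\tilde Q$, and let $d_H^2:=\sum_k(\sqrt{q_k}-\sqrt{\tq_k})^2$. The total variation distance between the laws of the two samples is at most $v_n:=\min(nd_{TV},\sqrt n\,d_H)$. Under $Q$, an honest set therefore contains both $p$ and $\tp$ with probability at least $1-2\alpha-v_n$.

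Given a model $(p,\nu)$, an integer $K\ge1$ and $\delta\in(-1,0)$, define
\begin{equation}\label{pert}
h:=\sum_{k=1}^K[\log(1+\delta e^{-g})]_k\,z^k,\quad \tg:=g+h,\quad \tc:=(1+\delta)c,\quad \tp:=1-\tc\,e^{\tg(1)}.
\end{equation}
The coefficients of $E:=(1+\delta)e^{\tg}-e^g-\delta$ vanish up to degree $K$. With $\tq_k:=[\tp+\tc\,e^{\tg}]_k$, we have
\begin{equation}\label{pert2}
\tq_k-q_k=c[E]_k\ \ (k\ge1),\qquad \tq_0-q_0=-cE(1),\qquad \tp-p=c|\delta|-cE(1).
\end{equation}
If $\nu_1>0$, then $\tnu_1=\nu_1/(1+\delta)>0$. In that case (\ref{pert}) defines a model as soon as $\tp\ge0$ and all $\tnu_k\ge0$.

\medskip
\noindent\emph{Part (a).} Fix $K$ and let $\delta\uparrow0$. Then $h/\delta\to\sum_{k=1}^Kb_kz^k$. Since all $\nu_k$ are positive, there is a $C\ge1$ with $|[h]_k|\le C|\delta|\nu_k$ for all $k$ and small $\delta$. In particular, $\tnu_k\ge0$. The coefficient $[e^g]_k$ is a polynomial in $\nu$ of degree at most $k$, with nonnegative coefficients. Hence, for $k\ge1$ and $C|\delta|\le1$,
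\[
|\tq_k/q_k-1|\le(1+C|\delta|)^{k+1}-1\le2^{k+1}C|\delta|.
\]
For $k>K$, the ratio $(\tq_k-q_k)/\delta$ tends to $c\,[e^g\sum_{j=0}^Kb_jz^j]_k$. This limit has modulus at most $c\,[e^{2g}]_k\le2^kq_k$. As $f(4)<\infty$, dominated convergence gives
\[
\chi:=\sum_{k\ge1}\frac{(\tq_k-q_k)^2}{q_k}\le(\omega_K+o(1))\,\delta^2,\qquad \omega_K:=\sum_{k>K}4^kq_k.
\]
By the Cauchy--Schwarz inequality, $|cE(1)|\le\sqrt\chi$, and so $d_H^2\le(1+1/q_0)\chi$. Take $\delta=-2x/(c\sqrt n)$. If $K$ is large, (\ref{pert2}) gives $\tp-p>x/\sqrt n$ for large $n$. Moreover, $\limsup_n nd_H^2=O(\omega_K)$. Letting $K\to\infty$ proves (a).

\medskip
For (b), and again for Theorem \ref{minimax}, we need a version with growing $K$.

\begin{lemma}\label{lower}
Let $r\ge1$ and $0<\eta\le1$. Suppose that $\nu_k\ge\eta r^{-k}$ for $1\le k\le K$ and that $r^K\ge16e^{2g(r)}$. For $\delta=-\eta e^{-g(r)}/2$, the construction (\ref{pert}) gives a model such that
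\[
|\tnu_k-\nu_k|\le\eta r^{-k},\qquad \frac{c\eta}4e^{-g(r)}\le\tp-p\le\eta,\qquad \sum_{k>K}|\tq_k-q_k|r^k\le4\eta e^{g(r)}.
\]
In particular, $d_{TV}\le4\eta e^{g(r)}r^{-K}$.
\end{lemma}

\begin{proof}
We have $\|\delta e^{-g}\|_r\le\eta/2$, so $\|h\|_r\le\eta$. This gives the first bound and $\tnu_k\ge0$. From $E=e^g((1+\delta)e^h-1)-\delta$ we get
\[
\sum_k|[E]_k|r^k\le e^{g(r)}(e^{3\eta/2}-1)+\eta/2\le4\eta e^{g(r)}.
\]
Consequently $|E(1)|\le4\eta e^{g(r)}r^{-K}\le|\delta|/2$. The remaining claims follow from (\ref{pert2}).
\end{proof}

\noindent\emph{Part (b).} Let $\rho(K):=\max(\log K,\max_{k\le K}k^{\gamma_k})$. This sequence is nondecreasing, tends to infinity and equals $K^{o(1)}$. We can therefore choose integers $0=K_0<K_1<\cdots$ such that $\rho_i:=\rho(K_i)$ satisfies $\rho_i\ge e^2$ and $\rho_i^{K_{i-1}}\le\sqrt{K_i}$ for $i\ge1$. Put
\[
\eta_i:=\frac{2^{-i}}{K_i},\qquad g(z):=\sum_{i\ge1}\eta_i\sum_{k=1}^{K_i}(z/\rho_i)^k.
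\]
Then $\nu_k\le k^{-\gamma_kk}\le(k!)^{-\gamma_k}$. At $z=\rho_i$, the blocks before the $i$-th contribute at most $\rho_i^{K_{i-1}}$, and the others contribute at most $1$. Hence $g(\rho_i)\le\sqrt{K_i}+1$, and $g$ is entire.

For large $i$, apply Lemma \ref{lower} with $(K,r,\eta)=(K_i,\rho_i,\eta_i)$. Since $K_i\ge e^{4K_{i-1}}$, we have $i=o(K_i)$. We obtain $\tp-p\ge e^{-o(K_i)}$ and $d_{TV}\le e^{-(2-o(1))K_i}$. Along $n=\lfloor e^{K_i}\rfloor$, this means $\tp-p\ge n^{-o(1)}$ and $v_n\to0$.\qed

\subsection*{Proof of Theorem \ref{minimax}}

\noindent\emph{Lower bounds.} If two sequences of models in $\cF$ have $v_n\to0$, then $R_n(\cF)\ge|\tp-p|/2$ for large $n$, because $\alpha<1/2$. For large $K$, set
\[
\beta:=\min(\gamma,1/d),\qquad r:=K^\beta,\qquad \eta:=\frac{1-a}{2K}\,K^{-(\gamma-\beta)K}.
\]
Take $p=0$ and $\nu_k:=a\,\mathbf 1\{k\in\{1,d\}\}+\eta r^{-k}\,\mathbf 1\{k\le K\}$. Then $g(r)\le3K^{\min(s,1)}$ and $c\ge e^{-3}$, and Lemma \ref{lower} applies. For $k\le K$,
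\[
2\eta r^{-k}\le(1-a)K^{-\gamma k}\le(1-a)M^k/(k!)^\gamma .
\]
Also $M^k/(k!)^\gamma\ge1$ for $k\le d$, and $\tp\le\eta\le1-a$. Hence both models belong to $\cF$.

If $s\le1$, take $K\sim2\ell_n/\gamma$. Then $d_{TV}\le n^{-2+o(1)}$ and $\tp-p\ge\exp(-O(K^s))$, as required.

If $s>1$, then $r^d=K$ and $\eta=(1-a)r^{-(s-1)K}/(2K)$. We bound $d_H^2$ by splitting the cells.
\begin{itemize}
\item The cells $1\le k\le K$ contribute nothing.
\item The cell $k=0$ contributes at most $(\tq_0-q_0)^2/q_0\le e^{O(K)}\eta^2r^{-2K}$.
\item For $K<k\le sK$, write $k=jd+i$ with $0\le i<d$. Then $q_k\ge c\,a^{j+i}/(j!\,i!)\ge e^{-O(K)}r^{-k}$. These cells contribute at most $\sum(\tq_k-q_k)^2/q_k\le e^{O(K)}\eta^2r^{-K}$.
\item The cells $k>sK$ contribute at most $\sum|\tq_k-q_k|\le e^{O(K)}\eta\,r^{-sK}$.
\end{itemize}
Therefore
\[
d_H^2\le e^{O(K)}r^{-(2s-1)K},\qquad \tp-p\ge e^{-O(K)}r^{-(s-1)K}.
\]
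Take $K\sim\kappa d\,\ell_n$ with $\kappa>1/(2s-1)$, so that $r^K=n^{\kappa+o(1)}$. Then $nd_H^2\to0$ and $\tp-p\ge n^{-\kappa(s-1)-o(1)}$. Now let $\kappa$ decrease to $1/(2s-1)$.

\medskip
\noindent\emph{Upper bound for $s>1$.} From now on we work on $\Omega_n$ with $\alpha'=\alpha$. There the true model is compatible, so $\hat p_n\in S_n$. We have $\cF\subset\cG$, and (\ref{rK}) gives $r_K\le(2K/a)^{1/d}$ on $\cF$. Lemma \ref{rate} with $\beta=1/d$ gives the exponent $\lambda=(s-1)/(2s-1)$.

\medskip
\noindent\emph{Upper bound for $s\le1$.} Here $\delta$ may be too large for the linearization in Lemma \ref{stab}. We use an exact differential identity instead, followed by Schottky's theorem. All statements are for large $n$, uniformly over $\cF$.

Let $D=\lfloor\ell_n/12\rfloor$ and $K=3D$, so that $K^K\le n^{1/4}$ and $e^{O(K)}=n^{o(1)}$. Let $(\tp,\tnu)$ be the model that defines $\hat p_n$. Since $\gamma\le1$ and $K^k/k!\le e^K$, condition (\ref{tail}) gives $\tau(\nu)\le MK^{-\gamma}$. Thus $\tau(\tnu)\le2MK^{-\gamma}$, and
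\begin{equation}\label{env}
\max(\nu_k,\tnu_k)\le e^KR^{-k}\quad(k\le K),\qquad R:=K^\gamma/(2M)\in[1,K].
\end{equation}
By (\ref{pdelta}), it suffices to prove that $\log(1/|\delta|)$ is at least a positive multiple of $K^s$. We may therefore assume $|\delta|\ge e^{-K}$. By Lemma \ref{closed}(b), $|\delta|\le1/2$. The coefficient of $z$ in (\ref{basic}) gives $(1+\delta)\tnu_1=\nu_1+O(\eps)$, whence
\begin{equation}\label{first}
\min(\nu_1,\tnu_1)\ge a/2,\qquad|\tnu_1-\nu_1|\ge a\,e^{-K}/2.
\end{equation}
Let $G$ and $\tilde G$ be the Taylor polynomials of degree $K$ of $g$ and $\tg$, and put
\[
\Phi:=(1+\delta)e^{\tilde G}-e^G-\delta.
\]
This function is entire, and $[\Phi]_k=[E]_k=O(\eps)$ for $k\le K$.

\smallskip
\emph{Step 1. There is a constant $\kappa>0$ such that $G(r)\le K$ and $\tilde G(r)\le K$ for $r=\kappa R$.}

Put $u:=G'$, $v:=\tilde G'$ and $W(u,v):=uv'-u'v+uv(v-u)$. Differentiating $\Phi$ twice and eliminating $e^{\tilde G}$ gives
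\[
W(u,v)=e^{-G}\big(v\,\Phi''-(v'+v^2)\,\Phi'\big).
\]
By (\ref{env}) and $G(1)=O(1)$, the coefficients of $W(u,v)$ up to degree $K-2$ have modulus at most $\eps e^{O(K)}$.

Let $U$ and $V$ consist of the terms of $u$ and $v$ of degree less than $D$. Then $W(U,V)$ has degree at most $K-3$. Let $\kappa\le e^{-6}$, and take $n$ so large that $r\ge1$. By (\ref{env}), the seminorms $\|\cdot\|_{3r}$ of $u,v,u',v'$ are at most $K^3e^K$. Those of $u-U$, $v-V$ and their derivatives are at most $K^3e^K(3\kappa)^D$. Hence
\[
\max_{|z|\le3r}|W(U,V)(z)|\le e^{O(K)}\big((3\kappa)^D+\eps K^K\big),
\]
where the implied constant does not depend on $\kappa$, and $\eps K^K\le n^{-1/4+o(1)}$. If $\kappa$ is a small enough constant, the right side is eventually below $a^2e^{-5K}/(4r)$.

Now $W(U,V)=AB'-A'B+VAB$ with $A=U$ and $B=V-U$. By (\ref{first}), Lemma \ref{logder} applies with $N=2D-2$ and gives $rV(r)\le2D$. Since $W(V,U)=-W(U,V)$, we also have $rU(r)\le2D$. Finally,
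\[
G(r)\le rU(r)+Ke^K\kappa^D\le K,
\]
and the same holds for $\tilde G$.

\smallskip
\emph{Step 2. The function $e^G+\delta$ has no zeros in $|z|\le r':=e^{-3}r$.}

By Step 1, $|\Phi|\le3e^K$ for $|z|\le r$. We use Cauchy's estimates for the coefficients of degree above $K$. For $|z|\le r'$, this gives
\[
|\Phi(z)|\le O(\eps K^{K+1})+3e^K\sum_{k>K}e^{-3k}<\tfrac12e^{-K}\le\big|(1+\delta)e^{\tilde G(z)}\big|.
\]
As $e^G+\delta=(1+\delta)e^{\tilde G}-\Phi$, the claim follows.

\smallskip
\emph{Step 3. Conclusion.} Schottky's theorem, in the form of Ahlfors (1938), states that a function $\varphi$ which is analytic in the unit disc and omits $0$ and $1$ satisfies
\[
\log|\varphi(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max(0,\log|\varphi(0)|)\big).
\]
By Step 2, this applies to $\varphi(z)=-e^{G(r'z)}/\delta$. At $z=1/2$ it gives
\[
21+2\log(1/|\delta|)\ge G(r'/2)\ge a\,(r'/2)^d.
\]
The right side is a positive multiple of $K^{\gamma d}=K^s$, which completes the proof.\qed

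\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahlfors, L. V. (1938). An extension of Schwarz's lemma. \emph{Trans. Amer. Math. Soc.} 43, 359--364.
\item Ba\'illo, A., Berrendero, J. R. and C\'arcamo, J. (2008). Tests for zero-inflation and overdispersion. arXiv:0809.4205.
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.
\item Chao, A. (1984). Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.} 11, 265--270.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol. I, 3rd ed. Wiley.
\item Ibragimov, I. A. (1977). On determining an infinitely divisible distribution function by its values on a half-line. \emph{Teor. Veroyatnost. i Primenen.} 22, 393--399.
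\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Ann. Statist.} 35, 917--930.
\item Ostrovskii, I. V. (1979). On a class of functions of bounded variation on the line defined by their values on a half-line. \emph{Zap. Nauchn. Sem. LOMI} 92, 220--229.
\item Puig, P. and Kokonendji, C. C. (2018). Non-parametric estimation of the number of zeros in truncated count distributions. \emph{Scand. J. Statist.} 45, 347--365.
\item Rossberg, H.-J. (1974). On a problem of Kolmogorov concerning the normal distribution. \emph{Theory Probab. Appl.} 19, 795--798.
\item Svensson, V. (2020). Droplet scRNA-seq is not zero-inflated. \emph{Nature Biotechnology} 38, 147--150.
\item Thas, O. and Rayner, J. C. W. (2005). Smooth tests for the zero-inflated Poisson distribution. \emph{Biometrics} 61, 808--815.
\item van den Broek, J. (1995). A score test for zero inflation in a Poisson distribution. \emph{Biometrics} 51, 738--743.
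\item Warde, W. D. and Katti, S. K. (1971). Infinite divisibility of discrete distributions, II. \emph{Ann. Math. Statist.} 42, 1088--1090.
\item Warton, D. I. (2005). Many zeros does not mean zero inflation: comparing the goodness-of-fit of parametric models to multivariate abundance data. \emph{Environmetrics} 16, 275--289.
\end{list}}

\end{document}
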